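# The cost of an unknown demicontractivity constant in inertial Mann-type extragradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial extragradient methods of Panyanak, Khunpanuk, Pholasa and Pakkaranang need no Lipschitz-type constants, but they still need the demicontractivity constant $\rho$. We show that no deterministic self-adaptive choice of their parameters removes this requirement at a bounded loss. We work in an infinite-dimensional Hilbert space, with inertia at most $1/2$ and, when inertia is used, anchoring coefficients at most $1/9$. Suppose that $n$ evaluations suffice when $\rho$ is known, and that we only know $1-\rho\ge 1/K$. For large $K$ and every $n\ge200\ln K$, the worst-case number of evaluations is multiplied by at least a constant times

$$\frac{\ln K}{\ln\ln K},\qquad \ln\ln K,\qquad \frac{\ln\ln K}{\ln\ln\ln K},$$

according as the anchoring coefficients are $O(1/k)$, prescribed in advance, or adaptive. For the fixed-point problem alone, all three orders are attained. The construction also gives tight bounds for subgradient methods of the same form when the distance to a minimizer is unknown.

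**MSC:** 47H09; 47J25; 65K15; 90C25; 90C60

**Keywords:** Demicontractive mapping; Mann-type iteration; Equilibrium problem; Self-adaptive step size; Lower complexity bound

## 1 Introduction

Let $\mathcal M$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem [1] for a bifunction $\mathcal L$ asks for $p\in\mathcal M$ such that $\mathcal L(p,y)\ge0$ for all $y\in\mathcal M$. In many models $p$ must also be a fixed point of a mapping $T:H\to H$. The basic tools for this second requirement are the iterations of Mann [7] and Halpern [5]. The former was extended to $\rho$-demicontractive mappings by Hicks and Kubicek [6] and by Măruşter [8].

Panyanak et al. [12] proposed four algorithms for the common problem. Each has the form

$$x_k=s_k+\ell_k(s_k-s_{k-1}),\qquad s_{k+1}=(1-\lambda_k-\alpha_k)v_k+\lambda_kTv_k, \tag{1.1}$$

where $v_k$ is obtained from $x_k$ by two proximal steps for $\mathcal L$. Our $x_k,\lambda_k,\alpha_k$ are their $\varkappa_k,\wp_k,\Im_k$. The inertia satisfies $0\le\ell_k<1/2$, and the anchoring coefficients $\alpha_k\in(0,1)$ form a prescribed null sequence. The proximal step size is computed from the iterates, so the Lipschitz-type constants of $\mathcal L$ are not needed. The relaxation parameter, however, must satisfy $0<\lambda_k<1-\rho$.

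It is natural to look for a self-adaptive rule for $\lambda_k$ as well. An unknown cocoercivity constant can be found by testing its defining inequality at computed points [4]. The inequality defining $\rho$ involves the unknown solution, so it cannot be tested in that way.

We determine what this difficulty costs. If $\mathcal L\equiv0$ and $\mathcal M=H$, then $v_k=x_k$. Started at the origin, (1.1) becomes

$$s_0=s_1=0,\qquad x_k=s_k+\ell_k(s_k-s_{k-1}),\qquad s_{k+1}=(1-\alpha_k)x_k+\lambda_ka_k, \tag{1.2}$$

with $a_k=Tx_k-x_k$. We let the parameters be arbitrary deterministic functions of everything observed, within the ranges of Definition 2.2. Theorem 3.1 gives the exact order of the loss in three regimes of anchoring. In each regime the loss is a factor that is unbounded in $K$, and it persists however large $n$ is. The lower bounds concern iterations of the form (1.2). We make no claim about randomized rules or algorithms of another form.

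The closest earlier work concerns nonsmooth convex minimization when the distance to a minimizer is known only up to a factor $K$. Carmon and Hinder [2] find a step size by bisection with restarts, losing a doubly logarithmic factor in the number of evaluations. They proved lower bounds for stochastic oracles in [3], where they report knowing no general lower bound for exact oracles. Mishchenko and Defazio [9] proved a bound for exact oracles and exponentially bounded methods. It applies only to $O(\ln K)$ iterations, and they ask for lower bounds for longer runs. Corollary 4.2 gives sharp bounds for all sufficiently long runs of methods of the form (1.2). For the different question of adapting Halpern's iteration to an unknown contraction factor, see [14].

Section 2 fixes the model and proves an estimate for (1.2). Section 3 contains the lower bounds and the algorithms that attain them. Section 4 treats equilibrium problems and convex minimization.

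## 2 Preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space. A mapping $T:H\to H$ with $\operatorname{Fix}(T)\neq\emptyset$ is *$\rho$-demicontractive*, $0\le\rho<1$, if

$$\langle Tx-x,p-x\rangle\ge\tfrac{1-\rho}{2}\|Tx-x\|^2\qquad(x\in H,\ p\in\operatorname{Fix}(T)). \tag{2.1}$$

The mapping $I-T$ is *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$.

**Definition 2.1** The class $\mathcal D(n,K,\varepsilon)$ consists of the mappings $T$ for which $I-T$ is demiclosed at zero and, for some $\rho\in[0,1-1/K]$, $T$ is $\rho$-demicontractive and has a fixed point $p$ with

$$\|p\|\le\tfrac12\sqrt n\,(1-\rho)\varepsilon .$$

The *cost* of a run of (1.2) is the number of steps preceding the first $k$ with $\|Tx_k-x_k\|<\varepsilon$.

If $\rho$ is known, take $\ell_k=\alpha_k=0$ and $\lambda_k=(1-\rho)/2$. By (2.1), each step with residual at least $\varepsilon$ reduces $\|x_k-p\|^2$ by at least $(1-\rho)^2\varepsilon^2/4$. The cost is then at most $n$. The value of $\varepsilon$ is immaterial, since $H$ can be rescaled.

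**Definition 2.2** A *rule* chooses $\ell_k\in[0,1/2]$ before the evaluation at $x_k$, and chooses $\lambda_k>0$ and $\alpha_k\in[0,1)$ after it. The choices are deterministic functions of $n,K,\varepsilon$ and all observations so far. We require that either $\ell_k=0$ for all $k$, or $\alpha_k\le1/9$ for all $k$. For a fixed $h\ge0$ we distinguish three classes.

| Class | Anchoring coefficients | Factor $P_i(K)$ |
|---|---|---|
| $\mathcal R_1$ | $\alpha_k\le h/(k+h)$ | $\ln K/\ln\ln K$ |
| $\mathcal R_2$ | independent of the observations | $\ln\ln K$ |
| $\mathcal R_3$ | no further restriction | $\ln\ln K/\ln\ln\ln K$ |

In every class $\ell_k$ and $\lambda_k$ are adaptive, and $\lambda_k$ has no upper bound.

Unrolling (1.2) for arbitrary vectors $a_i$ gives $x_k=\sum_{i<k}c_{k,i}a_i$. We call $c_{k,i}$ the *weight* of step $i$ at time $k$. The next lemma shows that a weight, once created, can never be more than doubled.

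**Lemma 2.3** *Put $\Pi(j,k)=\prod_{r=j}^{k-1}(1-\alpha_r)$. For every rule, all weights are positive and*

$$\tfrac12\Pi(j,k)^4c_{j,i}\le c_{k,i}\le2\Pi(j,k)c_{j,i}\qquad(i<j\le k).$$

*Proof* Without inertia, $c_{k,i}=\Pi(j,k)c_{j,i}$. Suppose therefore that all $\alpha_k\le1/9$.

Fix $i$. Let $\theta_k$ be the coefficient of $a_i$ in $s_k$, and put $d_k=1-\theta_{k-1}/\theta_k$ for $k>i$. Then $\theta_{i+1}=\lambda_i$, $d_{i+1}=1$, and

$$c_{k,i}=\theta_k(1+\ell_kd_k),\qquad\theta_{k+1}=(1-\alpha_k)c_{k,i},\qquad d_{k+1}=1-\frac1{(1-\alpha_k)(1+\ell_kd_k)}.$$

Since $\frac89\cdot\frac34=\frac23$, induction gives $\theta_k>0$ and $-\frac12\le d_k\le1$. The positive and negative parts of $d_k$ satisfy

$$d_{k+1}^+\le\tfrac12d_k^+,\qquad d_{k+1}^-\le\frac{\alpha_k+(1-\alpha_k)d_k^-/2}{(1-\alpha_k)(1-d_k^-/2)}\le\tfrac32\alpha_k+\tfrac23d_k^-.$$

Hence $\sum_{r=j+1}^kd_r^+\le1$ and $\sum_{r=j+1}^kd_r^-\le1+\frac92\sum_{r=j}^{k-1}\alpha_r$. Now

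$$c_{k,i}=c_{j,i}\,\Pi(j,k)\prod_{r=j+1}^k(1+\ell_rd_r).$$

The last product is at most $e^{1/2}<2$. Since $\ln(1-d/2)\ge-2d/3$ on $[0,1/2]$, it is at least $\exp(-\frac23-3\sum_{r=j}^{k-1}\alpha_r)\ge\frac12\Pi(j,k)^3$. □

## 3 Main results

**Theorem 3.1** *There are absolute constants $c,C>0$ and a number $K_0(h)$ such that the following holds for $K\ge K_0(h)$, every integer $n\ge200\ln K$, every $\varepsilon>0$ and $i\in\{1,2,3\}$.*

*(a) For every rule in $\mathcal R_i$ there is a Lipschitz continuous $T\in\mathcal D(n,K,\varepsilon)$, with a unique fixed point, on which the cost is at least $c_i\,nP_i(K)$. Here $c_1=c/(1+h)$ and $c_2=c_3=c$.*

*(b) Some rule in $\mathcal R_i$, without inertia, has cost at most $CnP_i(K)$ on every $T\in\mathcal D(n,K,\varepsilon)$.*

The Lipschitz constant in (a) may depend on the rule and on $n,K$.

### 3.1 Lower bounds

We use a resisting oracle in the sense of Nemirovski and Yudin [10]. The vectors $a_k$ are chosen while the rule runs, and $T$ is fitted to them afterwards.

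The hidden quantity is a scale $\gamma=K(1-\rho)\in[1,K]$. When the old weights are small compared with $\gamma$, the oracle can reuse a fixed set of directions, because Lemma 2.3 prevents the rule from magnifying what it has already collected. When the weights are large compared with $\gamma$, the oracle can answer with directions orthogonal to the solution. We alternate between these two behaviors. We also arrange that all the vectors $-a_k$ are subgradients of one convex function, which is needed in Sect. 4.

Put $Q=(\ln K)^5$, $D=\log_QK$ and $\Lambda=2\ln K$. For the classes $\mathcal R_1,\mathcal R_2,\mathcal R_3$, respectively, let

$$J=\Big\lfloor\frac D{h+4}\Big\rfloor,\qquad J=\Big\lfloor\log_8\frac D3\Big\rfloor,\qquad J=\max\{j\in\mathbb N:4j^{2j}\le D\}. \tag{3.1}$$

For large $K$, the number $J$ has order $P_1(K)/(1+h)$, $P_2(K)$ and $P_3(K)$, respectively. Moreover,

$$2\le J\le\ln K,\qquad Q\ge\max\{2+64J^4,\ 40J^2\Lambda\},\qquad K\ge5\Lambda. \tag{3.2}$$

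Let $M=J\lfloor n/(96J)\rfloor$ and $N=JM$. Then $M\ge2J$ and $n/192\le M\le n/96$. We shall force $N$ steps.

Choose an orthonormal system consisting of a set $E$ of $4M$ vectors and further vectors $e'_1,\dots,e'_N$. In its orthogonal complement choose vectors $z_{t,k}$, for $1\le t\le2J$ and $1\le k\le N$, such that vectors with different $t$ are orthogonal and

$$\|z_{t,k}\|^2=\frac1{8J},\qquad\langle z_{t,j},z_{t,k}\rangle=-\kappa\quad(j\ne k),\qquad\kappa=\frac1{8JN}.$$

This is possible because the Gram matrix has smallest eigenvalue $\kappa>0$.

The steps $1,\dots,N$ will be divided into at most $2J$ consecutive *epochs*. Each epoch, together with its steps, is declared *open* or *closed*, corresponding to the two behaviors above. Whether a new epoch begins at step $k$ is decided after $x_k$ is seen; Lemma 3.4 specifies how. Let $r(k)$ be the number of the epoch containing $k$. Each answer is built from a *label* $(\sigma,b,r)$, where $\sigma\in[1,K^2]$, $b\in E\cup\{e'_1,\dots,e'_N\}$, and $r$ is the number of an epoch.

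**The oracle at step $k$.**

*STEP 1:* Using the numbers $\omega_{i,t}$ and $y_i$ from earlier steps, put

$$m_{k,t}=\kappa\sum_{i<k}\omega_{i,t}c_{k,i},\qquad o_1=0,\qquad o_{r+1}=o_r+\max_{r(i)=r}y_i .$$

Define the score of a label by

$$V_k(\sigma,b,r)=\Big(1+\frac{\ln\sigma}\Lambda\Big)m_{k,1}-\frac{\sigma-1}\Lambda+\sum_{t=2}^{2J}m_{k,t}+\sum_{t=2}^rm_{k,t}-\langle b,x_k\rangle-o_r.$$

*STEP 2:* Form the *proposal* $(\sigma,b,r(k))$ as follows. Let $\sigma$ be the point of $[1,K^2]$ nearest to $m_{k,1}$. This choice maximizes the sum of the first two terms of $V_k$. In an open epoch let $b$ minimize $\langle\cdot,x_k\rangle$ over $E$, and in a closed epoch let $b=e'_k$. Put $y_k=\langle b,x_k\rangle$.

*STEP 3:* Among the proposal and all previously selected labels, select one of largest score, preferring the proposal in a tie. Denote the selected label by $(\sigma,b,r)$.

*STEP 4:* Put $\omega_{k,1}=1+(\ln\sigma)/\Lambda$. For $t\ge2$, let $\omega_{k,t}$ be $2$ if $t\le r$, be $1$ if $r<t\le r(k)$, and be $0$ if $t>r(k)$. Define

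$$a_k=b+\sum_{t=1}^{2J}\omega_{k,t}z_{t,k},\qquad\varphi_k(x)=-\langle a_k,x\rangle-\frac{\sigma-1}\Lambda-o_r,$$

and return $a_k$.

The following facts are immediate. We have $1\le\|a_k\|^2\le2$. All the coordinates $\langle b,x_k\rangle$ and all the numbers $m_{k,t}$ are nonnegative. Also $m_{k,t}=0$ for $t>r(k)$, and $y_k=0$ at closed steps.

**Lemma 3.2** *The points $x_1,\dots,x_N$ are distinct, and for all $j,k\le N$,*

$$\varphi_j(x_k)\le\varphi_k(x_k),\qquad\varphi_k(x_k)\ge-y_k-o_{r(k)}.$$

*Proof* The $z_{1,i}$ are linearly independent and $\omega_{i,1}\ge1$, so the $a_i$ are linearly independent. Since all weights are positive, the $x_k$ are distinct.

We have $-\langle z_{t,j},x_k\rangle\le m_{k,t}$, with equality for $j\ge k$. Hence $\varphi_j(x_k)$ is at most the score $V_k$ of the label selected at step $j$, with equality for $j=k$. For labels first selected at a step $\le k$, the first inequality now follows from STEP 3.

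A label $(\sigma,b,r)$ first selected after step $k$ was a proposal at that time, so $r\ge r(k)$. Compare its score $V_k$ with that of the proposal at step $k$. The first two terms have no larger sum, and the two sums over $t$ are the same. Finally,

$$\langle b,x_k\rangle+o_r\ge y_k+o_{r(k)},$$

by STEP 2 if $r=r(k)$, and by the definition of $o_r$ if $r>r(k)$. This proves the first inequality.

The first two terms of the proposal's score sum to at least their value $m_{k,1}\ge0$ at $\sigma=1$. This proves the second inequality. □

The next lemma says when the set $E$ can be reused.

**Lemma 3.3** *Let an open epoch of at most $M$ steps begin at step $j$, and let $y_i\le Q^L$ for all $i<j$. Suppose that the earlier open steps, apart from a fixed set of at most $M$ of them, have total weight at most $2MQ^L$ at all times $k\ge j$. Then $y_k\le Q^{L+1}$ throughout the epoch.*

*Proof* We first bound the contribution of an earlier closed epoch $r$ to the coordinates in $E$. Only steps at which the proposal is rejected contribute.

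At a step $k$ of that epoch, no label from the same epoch beats the proposal. The proposal's score minus that of any label from an earlier epoch is at least $m_{k,r}-o_r$. Thus, if $k^*$ is the last rejection in the epoch, then

$$m_{k^*,r}<o_r\le2JQ^L.$$

Since $\omega_{i,r}\ge1$ within the epoch, its steps before $k^*$ have total weight at most $2JQ^L/\kappa=16J^3MQ^L$ at time $k^*$. By Lemma 2.3 this total is at most doubled later. Therefore, apart from at most $2J\le M$ last rejections, all closed steps together contribute at most $64J^4MQ^L$ to $\sum_{e\in E}\langle e,x_k\rangle$, for $k$ in the present epoch.

Discard the vectors of $E$ selected at these last rejections, at the exceptional open steps, and in the present epoch. At least $M$ vectors remain, and their coordinates sum to at most $(2+64J^4)MQ^L$. By (3.2), one of these coordinates is at most $Q^{L+1}$. □

Define the *height* of step $k$ by

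$$w_k=\log_Q\Big(\frac1M\sum_{i<k}c_{k,i}\Big),\qquad w_1=-\infty.$$

**Lemma 3.4** *Fix a rule in $\mathcal R_i$ and the corresponding $J$ from (3.1). One can choose at most $2J$ epochs, and mark at most $M$ closed steps, so that for some $L\in[0,D]$ we have $y_k\le Q^{L-1}$ at every step and $w_k\ge L+1$ at every unmarked closed step.*

*Proof* We maintain a shrinking interval $[L,U]$, initially $[0,D]$, such that after each update

$$y_k\le Q^{L-1}\ \text{ at all past steps},\qquad w_k\ge U+1\ \text{ at all past unmarked closed steps}. \tag{3.3}$$

Write $d=U-L$. It suffices to keep $d\ge0$. Each procedure below is cut off after step $N$.

**Claim 1:** *The assertion holds for $\mathcal R_1$.*

Consider the times $j=1,M+1,2M+1,\dots$ in turn. If $w_j<L+h+2$, run an open epoch of $M$ steps. By Lemma 2.3, the steps before $j$ have total weight at most $2MQ^{L+h+2}$ from then on. Lemma 3.3 allows us to replace $L$ by $L+h+4$. This happens at most $J$ times, so $L\le D$ throughout.

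If $w_j\ge L+h+2$, put all remaining steps into one closed epoch and set $U=L$. Here $j>M$, so for $j\le k\le N$,

$$\Pi(j,k)\ge\exp\Big(-h\sum_{r=M+1}^{JM}\frac1r\Big)\ge J^{-h}.$$

Since $2J^{4h}\le Q^{1+h}$, Lemma 2.3 gives $w_k\ge w_j-h-1\ge L+1$. No step is marked.

**Claim 2:** *The assertion holds for $\mathcal R_2$.*

We maintain one more property: at all times after the latest open epoch, the open steps preceding that epoch have total weight at most $2MQ^L$.

Repeat the following. As long as the height is at least $U+1$, put the steps into a closed epoch. At the first step $j$ with $w_j<U+1$, compute

$$\Delta=-\log_Q\Pi(j,j+M).$$

This number is available because the anchoring coefficients are prescribed. The next $M$ steps form one epoch, whose type is chosen as follows.

*Case 1: $w_j-\Delta\le U+1-d/8$.* The epoch is open. Apply Lemma 3.3 with the previous open epoch as the exceptional set. It gives $y_k\le Q^{L+1}$. From time $j+M$ on, the steps before $j$ have total weight at most $2MQ^{w_j-\Delta}$. Both (3.3) and the additional property are therefore preserved when $L$ is replaced by $U+2-d/8$, which is at least $L+2$.

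*Case 2: $w_j-\Delta>U+1-d/8$.* The epoch is closed. Here $\Delta<d/8$, so Lemma 2.3 gives

$$w_k\ge w_j-4\Delta-1>U-d/2$$

throughout the epoch. Replace $U$ by $U-d/2-1$.

In both cases the new length satisfies $d'\ge d/8-2$, and hence $d'+3\ge(d+3)/8$. At most $J$ repetitions are begun, each with at most two epochs. Since $D\ge3\cdot8^J$, the length stays nonnegative. No step is marked.

**Claim 3:** *The assertion holds for $\mathcal R_3$.*

We proceed in stages, each beginning at a step of height at most $L$. A stage starts with an open epoch of $M$ steps. By Lemmas 2.3 and 3.3, $y_k\le Q^{L+1}$ in this epoch.

A closed epoch follows, divided into segments of $M/J$ steps. There can be at most $J^2$ segments. Put $\delta=d/J^2$. As soon as a step $k$ that would belong to the $t$-th segment has $w_k\le U-t\delta$, end the stage before that step. Mark the steps already taken in the $t$-th segment, and replace the interval by

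$$[L',U']=[\,U-t\delta+2,\ U-(t-1)\delta-1\,].$$

If step $N$ is completed first, do the same with the current $t$, taking $t=1$ if the closed epoch has not begun.

We have $L'\ge L+2$ and $U'\le U$. The steps in earlier segments have height greater than $U-(t-1)\delta=U'+1$. Thus (3.3) is preserved, and the next stage begins at height at most $L'$.

There are at most $J$ stages. Hence there are at most $2J$ epochs and at most $M$ marked steps. Finally, $d'=d/J^2-3$ gives $d'+4\ge(d+4)/J^2$. Since $D\ge4J^{2J}$, the length stays nonnegative. □

We can now place the solution.

**Lemma 3.5** *With these epochs, there are $\gamma\in[1,K]$ and $p\in H$ such that, for all $k\le N$,*

$$\|p\|^2\le80M\gamma^2,\qquad\varphi_k(x_k)\ge-\gamma,\qquad\varphi_k(p)\le-4\gamma.$$

*Proof* Let $\gamma=Q^L$. Let $E'$ consist of $E$ and the vectors $e'_j$ of the marked steps, and put $p=4\gamma\sum_{b\in E'}b$. The first bound holds because $|E'|\le5M$. The second follows from Lemma 3.2, since $y_k+o_{r(k)}\le2JQ^{L-1}\le\gamma$.

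If $(\sigma,b,r)$ is selected at step $k$, then

$$\varphi_k(p)\le-\langle b,p\rangle-(\sigma-1)/\Lambda.$$

This proves the third bound when $b\in E'$. Otherwise the label was proposed at an unmarked closed step $j$. At that step,

$$m_{j,1}\ge\kappa MQ^{w_j}\ge\frac{Q\gamma}{8J^2}\ge5\Lambda\gamma.$$

Also $K^2\ge5\Lambda\gamma$. Hence $\sigma\ge5\Lambda\gamma$, and so $(\sigma-1)/\Lambda\ge4\gamma$. □

*Proof of Theorem 3.1(a)* Rescale so that $\varepsilon=2K$. Report $Tx_k=x_k+\varepsilon a_k$ to the rule, absorbing the factor $\varepsilon$ into $\lambda_k$ in (1.2). Take $\gamma,p$ from Lemma 3.5 and put $\rho=1-\gamma/K$. Then $\|p\|\le\sqrt n\,\gamma=\frac12\sqrt n(1-\rho)\varepsilon$ and

$$\langle a_k,p-x_k\rangle=\varphi_k(x_k)-\varphi_k(p)\ge3\gamma.$$

Choose disjoint closed balls about the points $x_k$, of a common radius $\varrho\le\gamma/2$. On the $k$-th ball,

$$\langle a_k,p-x\rangle\ge2\gamma\ge\gamma\|a_k\|^2. \tag{3.4}$$

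Let $Tx=p$ outside the balls. On the $k$-th ball let

$$Tx-x=\theta\,\varepsilon a_k+(1-\theta)(p-x),\qquad\theta=1-\|x-x_k\|/\varrho.$$

This mapping is Lipschitz continuous and agrees with the reported values.

The set $\{v:\langle v,p-x\rangle\ge\frac{1-\rho}2\|v\|^2\}$ is convex and contains $p-x$. For $x$ in the $k$-th ball it also contains $\varepsilon a_k$, by (3.4). Thus the inequality (2.1) holds for $p$.

On the $k$-th ball, $\langle a_k,Tx-x\rangle\ge2\gamma$, so the residual is bounded away from zero there. Outside the balls it equals $\|x-p\|$. Hence $p$ is the only fixed point, and $I-T$ is demiclosed at zero.

Therefore $T\in\mathcal D(n,K,\varepsilon)$. Since $\|Tx_k-x_k\|\ge\varepsilon$ for all $k\le N$, the cost is at least $N\ge Jn/192$. □

### 3.2 Rules attaining the bounds

Rescale so that $\varepsilon=4K$. Put $\gamma=K(1-\rho)\in[1,K]$ and $\nu=4n$. At a point $x$ with residual at least $\varepsilon$, the unit vector $a$ in the direction of $Tx-x$ satisfies $\langle a,p-x\rangle\ge2\gamma$.

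We take $\ell_k=0$. A *restart* is a step with $\alpha_k$ so close to $1$, and $\lambda_k$ so small, that the new point has norm at most $1$. Later steps can only shrink this remainder. We subtract it from the iterates, both in the algorithms and in their analysis. Restarts then lead to the origin, and until a residual below $\varepsilon$ is found we have

$$\|a\|=1,\qquad\langle a,p-x\rangle\ge\gamma,\qquad\|p\|\le\sqrt\nu\,\gamma. \tag{3.5}$$

It suffices to bound the number of steps for which (3.5) can hold. A *step of length $\eta$* is $x^+=x+\eta a$. It satisfies

$$\|x^+-p\|^2\le\|x-p\|^2-2\eta\gamma+\eta^2. \tag{3.6}$$

The following test, and its use in Algorithm 2, adapt the certificate and the bisection of Carmon and Hinder [2].

**Lemma 3.6** *Let $\|x-p\|\le\|p\|$, and let $16\nu$ steps of length $\eta$ satisfying (3.5) lead from $x$ to $x'$. Then $\gamma\le\eta$ if and only if $\|x'\|\le8\eta\sqrt\nu$.*

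*Proof* Put $\theta=\|x'\|/(\eta\sqrt\nu)$ and $\mu=\gamma/\eta$. Summing (3.6) and using $\langle x',p\rangle\le\sqrt\nu\gamma\|x'\|$ gives

$$\theta^2-16\le2\mu(\theta-16).$$

If $\theta\le8$, this yields $\mu\le1$. If $\theta>8$, it yields $\mu\ge\theta/2-8/\theta>1$. □

We call such a run a *test of $\eta$*.

**Algorithm 1** (No anchoring)

*STEP 1:* Put $A=(\ln K)^{1/4}$. Without restarting, test $\eta=1,A,A^2,\dots$ until a test reports $\gamma\le\eta$.

*STEP 2:* Continue with steps of length $\eta/A$.

**Algorithm 2** (Prescribed anchoring)

*STEP 0:* Put $[\gamma_-,\gamma_+]=[1,K]$.

*STEP 1:* While $\gamma_+>2\gamma_-$, test $\eta=\sqrt{\gamma_-\gamma_+}$, replace the appropriate endpoint by $\eta$, and restart.

*STEP 2:* Take steps of length $\gamma_-$.

To improve on bisection, the third algorithm passes through many scales in a single run of $O(n)$ steps. Such a run may suggest the wrong scale, but each wrong suggestion improves an auxiliary approximation $q$ of $p/\gamma$. The update of $q$ is of perceptron type [11], and the accounting resembles searching with a bounded number of lies [13].

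**Algorithm 3** (Adaptive anchoring)

*STEP 0:* Put $B=\lceil(\ln\ln K)^{1/3}\rceil$, $q=0$ and $[\gamma_-,\gamma_+]=[1,K]$.

*STEP 1:* Restart. If $\ln(\gamma_+/\gamma_-)\le3\ln(624B^2)$, finish with STEPS 1–2 of Algorithm 2. Otherwise put $u=0$ and $\eta_i=\gamma_+(\gamma_-/\gamma_+)^{i/B}$ for $0\le i\le B$.

*STEP 2:* For the levels $i=1,\dots,B$ in turn, repeatedly evaluate $a$ at $x=\eta_iu$ and replace $u$ by $u+a$. Let $t_i$ count the steps at level $i$. Let $G_i=\sum a$ and $Y_i=\sum\langle a,u\rangle$, summed over these steps, with $u$ taken before its update. After each step:

- if $Y_i\ge\nu/B$, put $j=i$ and go to STEP 3;
- otherwise, if $\langle G_i,q\rangle\le t_i-\nu/B$, pass to the next level.

If all levels are passed, put $j=B$.

*STEP 3:* Restart and test $\eta=52B\eta_{j-1}$. If $\gamma\le\eta$, intersect $[\gamma_-,\gamma_+]$ with $[\eta_j/(12B),\eta]$. Otherwise replace $q$ by $q+G_{j-1}/(288B)$. Return to STEP 1.

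A change of level is the step $x^+=(\eta_{i+1}/\eta_i)x+\eta_{i+1}a$, which has the form (1.2).

*Proof of Theorem 3.1(b)*

**Claim 1:** *Algorithm 1 belongs to $\mathcal R_1$ and costs $O(nP_1(K))$.*

It has $\alpha_k=0$. Every test before the last has $\eta<\gamma$, so by (3.6) it preserves the hypothesis of Lemma 3.6. There are at most $2+\ln K/\ln A$ tests.

After the last test, $\eta/A\le\gamma\le\eta$ and $\|x-p\|\le9\eta\sqrt\nu$. Each further step reduces $\|x-p\|^2$ by at least $\eta^2/A^2$. Thus at most $81\nu A^2=81\nu\sqrt{\ln K}$ steps remain.

**Claim 2:** *Algorithm 2 belongs to $\mathcal R_2$ and costs $O(nP_2(K))$.*

There are at most $\lceil\log_2\log_2K\rceil$ tests. Each step of STEP 2 reduces $\|x-p\|^2$ by at least $\gamma^2/2$, so there are at most $2\nu$ such steps.

Restarts may therefore be scheduled at every $(16\nu+1)$-th step. The actual iterates have norm at most $1+16\nu K$, so the value of $\alpha_k$ at restarts can also be fixed in advance.

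**Claim 3:** *Algorithm 3 costs $O(nP_3(K))$.*

Put $q^*=p/\gamma$. We show inductively that $\gamma\in[\gamma_-,\gamma_+]$ and $\|q-q^*\|\le\sqrt\nu$. In particular, $\|q\|\le2\sqrt\nu$. Note that $2\le B\le\sqrt\nu$.

Suppose that an execution of STEP 2 has taken $\tau$ steps, and let $W$ be the largest value of $\|u\|$ so far. The stopping conditions give

$$Y_i\le\nu/B+W,\qquad\langle G_i,q\rangle\ge t_i-\nu/B-1-2\sqrt\nu.$$

Since $\|u\|^2=\tau+2\sum_iY_i$ and $u=\sum_iG_i$, it follows that

$$W^2\le\tau+2\nu+2\sqrt\nu\,W,\qquad\tau-4\nu\le\langle u,q\rangle\le2\sqrt\nu\,W.$$

The first inequality gives $W\le\sqrt\nu+\sqrt{\tau+3\nu}$. The second then gives $\tau\le15\nu$, and so $W\le6\sqrt\nu$. Consequently $\|G_i\|\le12\sqrt\nu$. Also $Y_i\ge-26\nu$, because $2Y_i+t_i$ is the change in $\|u\|^2$ over level $i$.

Summing (3.5) over level $i$ gives

$$\langle G_i,q^*\rangle\ge t_i+\frac{\eta_i}\gamma Y_i. \tag{3.7}$$

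If $Y_j\ge\nu/B$, then (3.7) and $\langle G_j,q^*\rangle\le12\nu$ give $\gamma\ge\eta_j/(12B)$. The same bound holds if all levels were passed, since then $\eta_j=\gamma_-$.

Thus the first outcome of STEP 3 keeps $\gamma$ in the interval. It replaces $d=\ln(\gamma_+/\gamma_-)$ by at most $d/B+\ln(624B^2)$. After $\lceil\ln\ln K/\ln B\rceil$ such outcomes, $d\le1+2\ln(624B^2)$ and the loop ends.

In the second outcome, $\gamma>52B\eta_{j-1}$. This forces $j\ge2$, so level $j-1$ was passed. By (3.7),

$$\langle G_{j-1},q^*-q\rangle\ge\frac\nu B-\frac{26\nu}{52B}=\frac\nu{2B}.$$

The update of $q$ therefore reduces $\|q-q^*\|^2$ by at least

$$\frac\nu{288B^2}-\frac{144\nu}{(288B)^2}=\frac\nu{576B^2}.$$

This completes the induction, and shows that the second outcome occurs at most $576B^2$ times.

Each pass through the loop takes $O(\nu)$ steps, and the final bisection uses $O(\ln B)$ tests. The total cost is $O\big(\nu(B^2+\ln\ln K/\ln B)\big)=O(nP_3(K))$. □

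## 4 Applications

We first return to the common problem. The algorithms of [12] stop when the first proximal step does not move, a test that does not involve $T$. We disregard that test and count steps until the fixed-point residual is small.

**Corollary 4.1** *Let $K,n,\varepsilon$ be as in Theorem 3.1. In any of Algorithms 1–4 of [12], started at the origin, let the inertial, relaxation and anchoring parameters be chosen by a rule in $\mathcal R_i$. Then there are a monotone Lipschitz-type bifunction and a mapping $T\in\mathcal D(n,K,\varepsilon)$, with a unique common solution, such that $\|Tv_k-v_k\|\ge\varepsilon$ for all $k\le c_inP_i(K)$. This holds for any choice of the proximal step sizes.*

*Proof* Take $\mathcal L\equiv0$ and $\mathcal M=H$. Both proximal steps are then the identity, and Theorem 3.1(a) applies. □

Next consider minimizing a convex $1$-Lipschitz function $f:H\to\mathbb R$. A *method of class $\mathcal R_i$* runs $N_0$ steps of (1.2) with $-a_k\in\partial f(x_k)$, using a rule in $\mathcal R_i$. It knows $N_0$ and $K$, and observes both values and subgradients. It then outputs an arbitrary point $\hat x$, chosen deterministically. Following [3], we measure it by its *price of adaptivity*

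$$\sup_{1\le R\le K}\ \sup_f\ \frac{f(\hat x)-\min f}{R/\sqrt{N_0}}.$$

The inner supremum runs over all such $f$ with a minimizer of norm at most $R$, and over all selections of subgradients.

**Corollary 4.2** *There is an absolute constant $C'$ such that, for $K\ge K_0(h)$ and $N_0\ge C'\ln^2K$, the infimum of the price of adaptivity over methods of class $\mathcal R_i$ has exact order $\sqrt{P_i(K)}$. The implied constants are absolute, except that the lower one depends on $h$ when $i=1$.*

*Proof* For the lower bound take $J$ from (3.1) and $n=\lceil192N_0/J\rceil$. Then $n\ge200\ln K$ and $N\ge N_0$. Extend the rule to $N$ steps within its class. Run the oracle of Sect. 3.1 with all points multiplied by $\sqrt n$, and report the value $\varphi_k(x_k)/\sqrt{2n}$ and the subgradient $-a_k/\sqrt2$.

Take $\gamma,p$ from Lemma 3.5. Choose a unit vector $e_0$ orthogonal to $\hat x$ and to all vectors in the construction. Define

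$$\Phi(x)=\max\Big\{\max_{k\le N}\varphi_k(x),\ -\langle e_0,x\rangle-\gamma,\ -4\gamma\Big\},\qquad f(x)=\frac{\Phi(\sqrt n\,x)}{\sqrt{2n}}.$$

The function $f$ is convex and $1$-Lipschitz. By Lemmas 3.2 and 3.5 it agrees with all the reports.

The minimum $-4\gamma$ of $\Phi$ is attained at $p+3\gamma e_0$, whose squared norm is at most $(80M+9)\gamma^2\le n\gamma^2$. Hence $f$ has a minimizer of norm at most $R=\gamma$. Since $\Phi(\sqrt n\,\hat x)\ge-\gamma$, the error is at least $3R/\sqrt{2n}$. This has order $R\sqrt{J/N_0}$.

For the upper bound, let $p$ be a minimizer with $\|p\|\le R$. If $f(x)-\min f\ge R/\sqrt n$, then the normalized negative subgradient $a$ satisfies $\langle a,p-x\rangle\ge R/\sqrt n$. After multiplying all points by $2\sqrt n$, this is the situation of Sect. 3.2 with $\gamma=R$. So one of the first $CnP_i(K)+1$ points of Algorithm $i$ has error below $R/\sqrt n$. Take $n=\lfloor(N_0-1)/(CP_i(K))\rfloor$ and output the evaluated point of least value. □

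**Remark 4.3** The strict inequalities $\lambda_k>0$ and $\alpha_k<1$ matter in Sect. 3.1 only because they make the points $x_k$ distinct. Without them the weights are still nonnegative and obey the estimate of Lemma 2.3. In Claim 2 of Lemma 3.4, the values $w_j=-\infty$ and $\Delta=\infty$ fall under Case 1.

If the oracle may return different subgradients on repeated visits to a point, the lower bounds of Corollary 4.2 therefore also cover methods without inertia that restart exactly. Under that convention, a factor $\ln\ln K$ in the number of evaluations, as in the bisection of [2], is unavoidable for subgradient descent with prescribed restarts. Algorithm 3 improves on this factor by shrinking the iterate adaptively.

## 5 Conclusion

Within the parameter ranges of Definition 2.2, every deterministic self-adaptive version of the methods in [12] loses an unbounded factor when the demicontractivity constant is unknown. For the fixed-point problem, the order of this factor is determined by the freedom allowed to the anchoring coefficients, and inertia does not change it. It is $\ln K/\ln\ln K$ for coefficients of size $O(1/k)$, $\ln\ln K$ for the best prescribed coefficients, and $\ln\ln K/\ln\ln\ln K$ for adaptive ones. The oracle depends on the rule being deterministic, and we do not know whether randomized rules do better.
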